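\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rand}{\mathrm{rand}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Scheduling with a processing time oracle and job-dependent intervals:\\ an approximation scheme for a PSPACE-hard game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single machine has to execute $n$ jobs without preemption, so as to minimize the sum of completion times. Each processing time is hidden in a given interval of positive numbers. It can be revealed by a test, which occupies the machine for a given job-dependent time. Every such instance has its own optimal competitive ratio against the schedule computed with full information. Dufossé, Dürr, Nadal, Trystram and Vásquez studied indistinguishable jobs with two possible lengths, and proposed this general problem as the next step.

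We show that the optimal ratio of deterministic adaptive strategies is PSPACE-hard to compute, and that it nevertheless admits a polynomial time approximation scheme. For every fixed $\eps>0$ and every instance, we construct in polynomial time a strategy whose ratio is at most $1+\eps$ times that of the best deterministic adaptive strategy. No assumption is made on the shape of that strategy. We also give an explicit formula for the optimal ratio up to a constant factor, and a simple rule which chooses its tests in advance and is within a factor $21$ of all adaptive strategies, even randomized ones.
\end{abstract}

\section{Introduction}

A scheduler rarely knows the processing times of its jobs, but it often knows something about them. Some jobs are routine and others could take almost any time. Some can be estimated at a glance, while for others the estimate costs as much as the job. The time spent on estimates delays every unfinished job. So the scheduler has to choose which information to buy and when, and the right choice depends on what it has seen so far.

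This is a question of \emph{explorable uncertainty}, a paradigm which goes back to Kahan~\cite{kahan}. Levi, Magnanti and Shaposhnik~\cite{levi} studied it for jobs drawn from a known distribution. The adversarial version is due to Dufossé, Dürr, Nadal, Trystram and Vásquez~\cite{oracle}. In their paper the jobs are indistinguishable, each has length $p$ or $p+x$, and a test takes one time unit. They compute the best \emph{two-phase} strategy, which stops testing at its first untested execution, and they conjecture that such strategies are optimal. They conclude by proposing the problem in which each job has its own interval and its own testing time. That problem is our subject.

The closest later work that we know is by Rozho\v{n}~\cite{rozhon}. His \emph{blind execution} model has indistinguishable jobs, unit tests and lengths bounded by a constant. He gives a randomized algorithm which is instance-optimal up to an additive $o(n^2)$, by learning the distribution of the lengths from a random sample. A deterministic scheduler facing $n$ different jobs has no such sample. Job-dependent testing times have been studied in two other models. In the first, a test can shorten a job~\cite{demm,albers,buld}. In the second, tests are obligatory~\cite{dogeas}. In both, the offline optimum pays for tests too, and one looks for a single constant valid for all instances. With a processing time oracle no such constant exists, and the task is to find the best ratio for the instance at hand.

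Without tests, and with a job order fixed in advance, we obtain minmax regret scheduling with interval data~\cite{daniels}. For absolute regret this problem is NP-hard~\cite{lebedev} and has a $2$-approximation~\cite{kasperski}. Adaptive strategies for a different kind of uncertainty are considered in~\cite{dugois}, and other multi-stage robust problems are shown to be PSPACE-complete in~\cite{goerigk}.

The idea of computing a strategy with nearly optimal competitive ratio was developed for online scheduling by Günther, Maurer, Megow and Wiese~\cite{gunther}. Their schemes approximate one ratio per problem, while here the game is part of the input. We borrow geometric rounding and separation of scales from that work and from Afrati et al.~\cite{afrati}, and the shifting technique from Hochbaum and Maass~\cite{hochbaum}.

\section{Our Contribution}

We begin with an example. Two jobs have lengths in $[1,100]$. The first can be tested for free, while a test of the second takes $100$ time units and is useless. If the first job turns out to have length $1$ or $100$, we know the optimal order. Suppose it has length $10$. Executing it first costs $21$ instead of $12$ when the other job has length $1$. Executing it last costs $210$ instead of $120$ when the other job has length $100$. Either way the ratio is $7/4$. So the adversary uses the interior of the intervals, and a job can cause trouble after its length is known. The rule of~\cite{oracle}, which runs a tested job either immediately or at the very end, has no direct counterpart here.

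Let $\rho$ be the best competitive ratio of a deterministic adaptive strategy on a given instance. Throughout, there is one machine, jobs are unweighted and not preempted, and the intervals have positive lower ends. We prove three results.

Our main result is an approximation scheme (Theorem~\ref{thm:ptas}). For fixed $\eps>0$ it computes, in time polynomial in the binary size of the instance, a strategy with ratio at most $(1+\eps)\rho$. The intervals and testing times are otherwise arbitrary, and $\rho$ may grow with $n$. We neither use nor settle the two-phase conjecture.

Second, deciding whether $\rho$ is at most a given number is PSPACE-hard, even with unit testing times (Theorem~\ref{thm:hard}).

Third, we determine the price of hidden processing times up to a constant factor (Theorem~\ref{thm:threshold}). Let job $j$ have interval $[\ell_j,u_j]$ and testing time $q_j$, and let $\OPT(x)$ be the optimal cost for known lengths $x$. Then $\rho=\Theta(\lambda^*)$, where $\lambda^*$ is the smallest $\lambda\ge1$ with
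\begin{equation}\label{eq:lambda}
\OPT\big(d(\lambda)\big)\le\lambda^2\,\OPT(\ell),\qquad d_j(\lambda)=\min\{u_j,\ \lambda q_j,\ \OPT(\ell)\}.
\end{equation}
The upper bound comes from a non-adaptive rule, and the lower bound holds for randomized adaptive strategies. Hence the gain of adaptivity, which was measured experimentally in~\cite{oracle} for two job lengths, is at most $21$ on every instance of the interval problem.

The difficulty in the approximation scheme is that rounding leaves an unbounded number of job types, so the game still has too many positions. We guess the ratio $R$ and consider the payoff $\mathrm{ALG}-R\cdot\OPT$. The numbers $d_j$ split the jobs into groups of well separated scales, and each group gets a small local game. The groups do interact: a job tested early can turn out to be as long as those of a much later group, and disturb them as in the example. We therefore let the adversary of each local game bring in jobs from earlier groups as \emph{guests}, regardless of what happened before. This makes the local games independent. The main work is to show that the sign of the sum of their values decides whether $R$ is achievable, up to a factor $1+O(\eps)$.

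\section{Problem settings}

An instance consists of $n$ jobs with rational numbers $0<\ell_j\le u_j$ and $q_j\ge0$, written in binary. A \emph{scenario} is a vector $p$ with $p_j\in[\ell_j,u_j]$. The machine performs one action at a time, without interruption. A \emph{test} of job $j$ takes time $q_j$ and reveals $p_j$. The \emph{execution} of $j$ takes time $p_j$, whether or not $j$ was tested, and reveals $p_j$ when it ends. A job is \emph{untouched} before its first action, and \emph{waiting} between its test and its execution.

A strategy $\A$ chooses each action from the lengths revealed so far. Its cost $\A(p)$ is the sum of the completion times, and its competitive ratio is $\sup_p\A(p)/\OPT(p)$. Here $\OPT(p)$ is the cost of executing the jobs untested, shortest first.

\subsection*{Rank}

As in~\cite{oracle}, the \emph{rank} of an action is the number of jobs unfinished when it starts. The cost of a schedule is the sum of length times rank over all actions.

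We also use the accounting by pairs of jobs, which is standard since~\cite{motwani}. For a finite family $x$ of nonnegative numbers let $N_x(t)=|\{j:x_j>t\}|$, and let $\varphi(k)=k(k+1)/2$. Then
\[
\OPT(x)=\sum_{i\le j}\min\{x_i,x_j\}=\int_0^\infty\varphi(N_x(t))\,dt .
\]
Define
\[
\langle x,y\rangle=\sum_{i,j}\min\{x_i,y_j\}=\int_0^\infty N_x(t)N_y(t)\,dt,\qquad \|x\|=\sqrt{\langle x,x\rangle}.
\]
Thus $\|x\|$ is the $L^2$ norm of $N_x$, and $\langle x,y\rangle\le\|x\|\,\|y\|$. We write $x|_S$ for the subfamily indexed by $S$.

\begin{lemma}\label{lem:norm}
The following hold.
\begin{enumerate}
\item[(a)] $\sum_jx_j\le\OPT(x)\le\|x\|^2\le2\,\OPT(x)$.
\item[(b)] If $N_z\le N_x+N_y$, for example if $z_j=\max\{x_j,y_j\}$, then $\|z\|\le\|x\|+\|y\|$ and $\OPT(z)\le\OPT(x)+\langle x,y\rangle+\OPT(y)$.
\item[(c)] If all $x_j\le U$, then $\sum_jx_j\le\sqrt U\,\|x\|$.
\item[(d)] If the sets $S_g$ are disjoint, then $\sum_g\|x|_{S_g}\|^2\le\|x\|^2$.
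\item[(e)] If $t_{g+1}\ge2t_g>0$ for all $g$, then $\sum_gt_g\,|\{j:x_j\ge t_g\}|^2\le2\|x\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a), (b) and (d) follow from the integral formulas, using $\varphi(k+k')=\varphi(k)+kk'+\varphi(k')$. For (c), apply Cauchy--Schwarz to $x$ and the family with the single entry $U$. For (e), integrate $N_x^2$ over the disjoint intervals $[t_g/2,t_g)$.
\end{proof}

In Sections~\ref{sec:nonadaptive} and~\ref{sec:adaptive} we choose the time unit so that $\OPT(\ell)=1$. Then $\ell_j\le1$, and every scenario satisfies $\OPT(p)\ge1$ and $\|p\|\le\sqrt2\,\OPT(p)$.

\subsection*{Algorithmic models}

We denote by $\rho$ the infimum of the competitive ratios of deterministic strategies. For randomized strategies the scenario is fixed in advance, the cost is taken in expectation, and the infimum is denoted by $\rho_\rand$. Following~\cite{oracle}, a strategy is \emph{non-adaptive} if the set of jobs it tests is fixed in advance. It may still use the outcomes to order the executions.

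\section{Dominance properties}

Call a scenario a \emph{grid scenario} if all its entries are integer powers of $1+\eps$.

\begin{lemma}\label{lem:round}
Let $I'$ be obtained from an instance $I$ by rounding all $\ell_j$ and $u_j$ down to powers of $1+\eps$, and then replacing $q_j$ by $\min\{q_j,u_j\}$. Then $\rho(I')\le(1+\eps)\rho(I)$. Conversely, a strategy with ratio at most $R$ on the grid scenarios of $I'$ yields a strategy with ratio at most $(1+\eps)R$ for $I$.
\end{lemma}
\begin{proof}
A test of length at least $u_j$ can be replaced by the untested execution of $j$, which gives the same information and delays nothing further. So the change of $q_j$ is immaterial.

On a scenario $p$ of $I'$, simulate a strategy for $I$ and report to it $\max\{p_j,\ell_j\}$, with the original $\ell_j$. The reports form a scenario of $I$ between $p$ and $(1+\eps)p$. On a scenario $p$ of $I$, simulate the strategy for $I'$ and report $p_j$ rounded down. The reports form a grid scenario of $I'$ between $p/(1+\eps)$ and $p$. In each case the ratio grows by a factor at most $1+\eps$.
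\end{proof}

The next lemma says that the longest jobs can be postponed when tests are short.

\begin{lemma}\label{lem:postpone}
Consider a schedule whose executions have length at most $U$ and whose tests have length at most $\theta U$. Fix $s\ge0$, and let an action of rank $r$ cost $r+s$ times its length. Moving all executions of length $U$ to the end multiplies the cost by at most $1+2\theta$.
\end{lemma}
\begin{proof}
The cost is $s+1$ times the total length, plus a term for each pair of distinct jobs, namely the time by which each delays the completion of the other. If the job of the pair which finished first is not moved, the term does not change. Otherwise the term was at least $U$, and it now consists of one execution and at most two tests.
\end{proof}

\section{Non adaptive algorithms}\label{sec:nonadaptive}

Call $\lambda\ge1$ \emph{admissible} if it satisfies~\eqref{eq:lambda}. The function $\OPT(d(\lambda))/\lambda$ is continuous and nonincreasing, and $\lambda=n$ is admissible. So the admissible values form an interval $[\lambda^*,\infty)$ with $\lambda^*\le n$.

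The \emph{threshold rule} with parameter $\lambda$ works as follows. A job with $\min\{u_j,\lambda q_j\}>\OPT(\ell)$ is \emph{deferred}. The deferred jobs are executed untested at the very end. Any other job is to be tested if and only if $\lambda q_j<u_j$. Its \emph{key} is $d_j(\lambda)$ while it is untouched, and $p_j$ while it is waiting. The rule always performs the next action of a non-deferred unfinished job with smallest key.

\begin{theorem}\label{thm:threshold}
For admissible $\lambda$, the threshold rule has ratio at most $3\lambda+3$. Moreover $\rho_\rand\ge\lambda^*/6$. In particular the rule with parameter $\lambda^*$ has ratio at most $21\rho_\rand$.
\end{theorem}
\begin{proof}
Write $d=d(\lambda)$, so that $\|d\|\le\sqrt2\lambda$. Deferred jobs have $d_j=1$, so their number $m$ is at most $\|d\|$. Let $\bar p_j=\min\{p_j,1\}$. Since $\bar p\ge\ell$ we have $\langle p,d\rangle=\langle\bar p,d\rangle\le2\lambda\,\OPT(\bar p)$. Also $\OPT(\bar p)+\sum_j(p_j-1)^+\le\OPT(p)$. Therefore
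\begin{equation}\label{eq:pd}
\langle p,d\rangle+m\sum_j(p_j-1)^+\le2\lambda\,\OPT(p).
\end{equation}

The execution of $j$ delays each unfinished job $i$ by $p_j$. If $i=j$ or $i$ is waiting, then $p_i\ge p_j$. Each pair occurs at most once, so these delays sum to at most $\OPT(p)$. Otherwise either $d_i\ge p_j$ or $i$ is deferred, and these delays sum to at most the left side of~\eqref{eq:pd}.

A test of $j$ has length $d_j/\lambda$. When it starts, every unfinished job $i$ is either waiting with $p_i\ge d_j$, or untouched with $d_i\ge d_j$. The second case occurs at most once for each pair. So the tests cost at most $(\langle p,d\rangle+\OPT(d))/\lambda\le(2+\lambda)\OPT(p)$. This proves the upper bound.

For the lower bound we use Yao's principle~\cite{yao}. We may assume $\lambda=\lambda^*>1$, and then $\OPT(d)=\lambda^2$. Independently for each $j$, let $y_j=d_j$ with probability $1/\lambda$ and $y_j=0$ otherwise. Set $p_j=\max\{\ell_j,y_j\}$. Fix a deterministic strategy and let $j$ be the $k$-th job it touches. The first action on $j$ has rank at least $n-k+1$. Given the past, its expected length is at least $d_j/\lambda$, whether it is a test or an execution. So the expected cost is at least $\OPT(d)/\lambda=\lambda$. On the other hand Lemma~\ref{lem:norm} gives
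\[
\mathbb E\,\OPT(p)\le1+\frac{\langle\ell,d\rangle}{\lambda}+\frac{\OPT(d)}{\lambda^2}+\frac{\sum_jd_j}{\lambda}\le1+2+1+\sqrt2<6 .
\]
Hence $\rho_\rand\ge\lambda^*/6$, and $3\lambda^*+3\le21\rho_\rand$ because $\rho_\rand\ge1$.
\end{proof}

For example, for sufficiently many jobs with interval $[p,p+x]$ and unit tests, we get $\lambda^*=\max\{1,\min\{\sqrt{1+x/p},\,1/p\}\}$.

\section{Adaptive model}\label{sec:adaptive}

\begin{theorem}\label{thm:ptas}
For every fixed $\eps>0$ there is a polynomial time procedure which, given an instance, computes a number $\rho'$ with $\rho\le\rho'\le(1+\eps)\rho$ and a deterministic strategy with competitive ratio at most $\rho'$. The strategy makes each decision in polynomial time.
\end{theorem}

It suffices to obtain a factor $1+O(\eps)$, where $1/\eps$ is a sufficiently large integer. The notation $O(\cdot)$ hides absolute constants only. We apply Lemma~\ref{lem:round} and then rescale time, together with the grid, so that $\OPT(\ell)=1$. From now on $\rho$ refers to this instance. Let $\lambda$ be the smallest admissible power of two. By Theorem~\ref{thm:threshold},
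\begin{equation}\label{eq:rho}
\lambda/12\le\rho\le6\lambda .
\end{equation}
We use the parameters
\[
\theta=\eps^4,\qquad\Lambda=\theta^{-3},\qquad C=\Lambda^\Lambda .
\]

\subsection{Groups of jobs}

Let $D_j=\max\{\ell_j,d_j(\lambda)\}\le1$. By Lemma~\ref{lem:norm}, $\|D\|^2\le8\lambda^2$. Choose a residue class modulo $\Lambda$, and call the open interval $(\Lambda^{i-1},\Lambda^i)$ a \emph{gap} if $i$ is in this class. If $D_j$ lies in a gap, let $h_j$ be the upper end of that gap. Otherwise let $h_j=D_j$. For a uniformly random class we have $\mathbb E\,h_j\le2D_j$, hence $\mathbb E\min\{h_i,h_j\}\le2\min\{D_i,D_j\}$. By trying all classes we find one with
\[
\|h\|^2\le16\lambda^2 .
\]

Let $a_1<\dots<a_G$ be the upper ends of consecutive gaps, where $a_1$ is the largest one not exceeding $\min_j\ell_j$, and $a_G$ is the largest one not exceeding $1$. Then $a_{g+1}=Ca_g$ and $a_G>1/C$, and $G$ is polynomially bounded. With the convention $a_{G+1}=\infty$, define for $1\le g\le G$
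\[
J_g=\{j:a_g\le h_j<a_{g+1}\},\qquad n_g=|J_g\cup\dots\cup J_G|,\qquad L_g=\theta a_g,\qquad U_{g-1}=\theta^2a_g .
\]
Lemma~\ref{lem:norm}(e) and the inequality $a_Gn_G^2\le\|h\|^2$ give
\begin{equation}\label{eq:counts}
\sum_ga_gn_g^2\le32\lambda^2,\qquad n_G\le C\lambda .
\end{equation}
For a scenario $p$ let $\nu_g=|\{j:p_j\ge L_g\}|$. The same lemma gives
\begin{equation}\label{eq:nu}
\sum_gL_g\nu_g^2\le2\|p\|^2 .
\end{equation}

Let $g<G$ and $j\in J_g$. Since $h_j$ is not in a gap, $h_j\le a_{g+1}/\Lambda=\theta U_g<1$. It follows that $\min\{u_j,\lambda q_j\}\le h_j$. As $q_j\le u_j$, we obtain
\begin{equation}\label{eq:short}
\ell_j\le\theta U_g,\qquad q_j\le\theta U_g .
\end{equation}
We call such a job \emph{risky} if $u_j\ge U_g$. By definition, no job of $J_G$ is risky. A risky job has $q_j\le h_j/\lambda$. So by Lemma~\ref{lem:norm}(c), the total testing time $Q_g$ of the risky jobs of $J_g$ satisfies
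\begin{equation}\label{eq:Q}
Q_g\le\sqrt{\theta U_g}\;\|h|_{J_g}\|/\lambda\qquad(g<G).
\end{equation}

\begin{lemma}\label{lem:risky}
Some deterministic strategy with ratio at most $(1+O(\eps))\rho$ tests every risky job.
\end{lemma}
\begin{proof}
We simulate a strategy $\A_0$ with ratio at most $(1+\eps)\rho$, and report to it a scenario $p'\ge p$. Each group $g<G$ has an account, initially empty. When $\A_0$ wants to execute a risky job $j\in J_g$ untested, we test $j$ and execute it immediately. If the balance of $g$ is below $q_j$, we deposit $\eps U_g$ and report $p'_j=\max\{p_j,U_g\}\le u_j$. In any case we then withdraw $q_j$. All other actions are copied, and all other lengths are reported truthfully.

By~\eqref{eq:short}, the balance lies in $[0,\eps U_g)$ after each withdrawal. Every added test is thus paid from deposits made no later, and ranks do not increase with time. A deposit comes with an execution in the simulation which has the same rank and length at least $U_g$. So the added tests cost at most $\eps\A_0(p')$, and our total cost is at most $(1+\eps)\A_0(p')$.

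The number $c_g$ of deposits for group $g$ is at most $1+Q_g/(\eps U_g)$. Let $y$ be the family with $c_g$ entries equal to $U_g$, for each $g<G$. Since $\min\{U_g,U_{g'}\}\le2^{-|g-g'|}\sqrt{U_gU_{g'}}$, inequality~\eqref{eq:Q} gives
\[
\|y\|^2\le3\sum_{g<G}c_g^2U_g\le6\sum_{g<G}U_g+\frac{6\theta\|h\|^2}{\eps^2\lambda^2}=O(\eps^2).
\]
Here we used $U_{G-1}\le\theta^2$. Finally $N_{p'}\le N_p+N_y$, so $\OPT(p')\le(1+O(\eps))\OPT(p)$ by Lemma~\ref{lem:norm}(b).
\end{proof}

\subsection{The local games}

For $g<G$ let $s_g=n_{g+1}$. The parameters $U_G$, $s_G$ and $k$ of the last game depend on $\lambda$.
\begin{center}
\begin{tabular}{llccc}
 & condition & $U_G$ & $s_G$ & $k$\\ \hline
small case & $\lambda<(C/\eps)^2$ & $\infty$ & $0$ & $n_G/\eps$\\
large case & $\lambda\ge(C/\eps)^2$ & $1/\theta$ & $\lceil\sqrt\lambda\,\rceil$ & $0$
\end{tabular}
\end{center}
In the large case we have
\begin{equation}\label{eq:large}
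s_G\le2\eps^2\lambda,\qquad n_G/s_G\le\eps\lambda .
\end{equation}

Fix $R\ge1$ and $g\in\{1,\dots,G\}$. In the game $\Gamma_g$, the \emph{base value} of a job $j$ is $\ell_j$ if $\ell_j>U_{g-1}$, and $0$ otherwise. By~\eqref{eq:short}, it is $0$ for the jobs of earlier groups. The \emph{raised values} of a job $j\in J_1\cup\dots\cup J_g$ are the numbers $\min\{v,U_g\}$, where $v$ is a grid value with $\max\{\ell_j,L_g\}\le v\le u_j$. They lie both in $[\ell_j,u_j]$ and in $[L_g,U_g]$. The rules are as follows.

\begin{enumerate}
\item The adversary opens by choosing a set of \emph{guests} from $J_1\cup\dots\cup J_{g-1}$, and announcing a raised value for each of them. In $\Gamma_G$ it may choose at most $k$ guests. The \emph{participants} are the guests and the jobs of $J_g$.
\item The scheduler executes all participants. It may test jobs of $J_g$, and it must test each risky one before executing it. Guests are not tested. At the first action on a job of $J_g$, the adversary gives this job its base value or one of its raised values.
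\item Let $x\in\mathbb R^n$ list the values given, with base values for the non-participants. A test of $j$ has length $q_j$, and its execution has length $x_j$. The \emph{local rank} of an action is $s_g$ plus the number of unfinished participants. Let $\cost_g$ be the sum of length times local rank. The scheduler pays
\[
\cost_g-R\,\Phi_g(x),\qquad\text{where}\quad\Phi_g(x)=\int_{U_{g-1}}^{U_g}\varphi(N_x(t))\,dt .
\]
\end{enumerate}
This is a finite game of perfect information. We denote its value by $V_g(R)$.

\begin{lemma}\label{lem:compute}
For fixed $\eps$ and rational $R$, the value $V_g(R)$ and an optimal strategy for the scheduler can be computed in polynomial time.
\end{lemma}
\begin{proof}
In the small case, the number of participants of $\Gamma_G$ is bounded in terms of $\eps$, by~\eqref{eq:counts}. Each job has polynomially many values, so the whole game tree has polynomial size.

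In all other games $U_g/U_{g-1}\le C\Lambda$, so the number of values that participants can receive is bounded in terms of $\eps$. Say that two jobs of $J_g$ have the same \emph{type} if they have the same base value and the same raised values. The number of types is bounded too, and the type determines whether a job is risky. Within the game, jobs of one type differ only in their testing times. Local ranks do not increase with time. So the scheduler loses nothing if, within a type, it always tests the untouched job with smallest $q_j$, and always executes untested the one with largest $q_j$.

A position is then described by two counters for each type and two for each value. The first two count the tested jobs and the jobs executed untested. The last two count the participants that received the value, and those among them that are unfinished. These counters determine the available moves and their costs, and in a final position they determine $\Phi_g$. There are polynomially many positions, and we solve the game by backward induction. Whether a multiset of values is a legal opening is a bipartite matching problem.
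\end{proof}

\subsection{From a global strategy to the local games}

\begin{lemma}\label{lem:lower}
There is an absolute constant $c$ such that $R\ge(1+c\eps)\rho$ implies $\sum_gV_g(R)\le0$.
\end{lemma}
\begin{proof}
Let $\A$ be the strategy of Lemma~\ref{lem:risky}, and fix an optimal adversary for every $\Gamma_g$. We run $\A$ once, and construct along the way a scenario $p$ and a play of every game. The final vector of $\Gamma_g$ is denoted by $x^g$.

\paragraph{The plays.}
First all adversaries make their openings. A job may then participate in several games. Let $X_g$ be the set of participants of $\Gamma_g$ which are guests of a later game, and let $Y_g$ be the set of its other participants. The sets $Y_g$ partition the jobs. A job $j\in Y_g$ will have length $p_j=\max\{\ell_j,x_j^g\}\le U_g$. In particular, all jobs of $X_g$ have length at least $L_{g+1}$. So $|X_g|\le\nu_{g+1}$ for $g<G$, and $X_G=\emptyset$.

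Let $z_g=s_g+|X_g|$. An action of $\A$ on a job of $Y_g$ is \emph{early} if at least $z_g/\eps$ jobs of $Y_g$ are unfinished in the schedule of $\A$, and \emph{late} otherwise. We copy each action on $Y_g$ into $\Gamma_g$, with two exceptions. Tests of guests are omitted. A late test of a job of $J_g$ that is not risky is replaced by an untested execution, and the subsequent execution of this job is omitted. In this way $x_j^g$ is available when $\A$ needs $p_j$. When $\A$ has finished, we complete $\Gamma_g$ by executing the jobs of $X_g$, testing only the risky jobs of $J_g$ among them. The plays are legal because $\A$ tests all risky jobs. Hence
\begin{equation}\label{eq:sumV}
\sum_gV_g(R)\le\sum_g\cost_g-R\sum_g\Phi_g(x^g).
\end{equation}

\paragraph{The costs.}
The copy of an early action is no longer than the original, and its local rank is at most $1+\eps$ times the original rank. Over all games, these copies cost at most $(1+\eps)\A(p)$. Every other action of $\Gamma_g$ has local rank at most $2z_g/\eps$, and is an execution or the test of a risky job. For $g<G$, by Lemma~\ref{lem:norm}(c) and~\eqref{eq:Q}, these actions cost at most
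\begin{equation}\label{eq:late}
\frac2\eps\cdot\Big(z_g\sqrt{U_g}\Big)\cdot\Big(\|p|_{Y_g}\|+\nu_{g+1}\sqrt{U_g}+\|h|_{J_g}\|/\lambda\Big).
\end{equation}
Since $U_g=\theta L_{g+1}=\theta^2a_{g+1}$, inequalities~\eqref{eq:counts} and~\eqref{eq:nu} give
\begin{equation}\label{eq:small}
\sum_{g<G}s_g^2U_g\le32\theta^2\lambda^2,\qquad\sum_{g<G}\nu_{g+1}^2U_g\le2\theta\|p\|^2 .
\end{equation}
So the squares of the first bracket in~\eqref{eq:late} sum to $O(\theta\lambda^2\,\OPT(p))$. Those of the second bracket sum to $O(\OPT(p))$, by Lemma~\ref{lem:norm}(d). By Cauchy--Schwarz, the sum of~\eqref{eq:late} over $g<G$ is $O(\sqrt\theta/\eps)\,\lambda\,\OPT(p)=O(\eps)\,\lambda\,\OPT(p)$. In $\Gamma_G$ the corresponding cost is at most $(2s_G/\eps)\sum_jp_j\le4\eps\lambda\,\OPT(p)$, by~\eqref{eq:large} or because $s_G=0$. Using~\eqref{eq:rho} we conclude that
\begin{equation}\label{eq:costs}
\sum_g\cost_g\le(1+O(\eps))\,\rho\,\OPT(p).
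\end{equation}

\paragraph{The optimum.}
Set $L_{G+1}=\infty$ and $\nu_{G+1}=0$. Let $U_{g-1}\le t<U_g$, and let $j$ be a job with $t<p_j<L_{g+1}$. We claim that $x_j^g>t$. If $p_j=\ell_j$, then $\ell_j$ is the base value of $j$ in $\Gamma_g$, and $x^g_j\ge\ell_j$. Otherwise $p_j=x_j^{g'}\in[L_{g'},U_{g'}]$ for some $g'$, which forces $g'=g$. This proves the claim, and so $N_{x^g}(t)\ge N_p(t)-\nu_{g+1}$. It follows that
\[
\varphi(N_p(t))-\varphi(N_{x^g}(t))\le\nu_{g+1}N_p(t).
\]
We integrate over $[U_{g-1},U_g)$ and sum over $g$. By Cauchy--Schwarz and~\eqref{eq:small}, the right side contributes at most $\sqrt{2\theta}\,\|p\|^2$. The range $t<U_0$ contributes at most $\theta^2a_1\varphi(n)\le\theta^2$ to $\OPT(p)$, and no job is longer than $U_G$. Therefore
\[
\sum_g\Phi_g(x^g)\ge(1-O(\eps))\,\OPT(p).
\]
Together with~\eqref{eq:sumV} and~\eqref{eq:costs}, this proves the lemma.
\end{proof}

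\subsection{From the local games to a global strategy}

\begin{lemma}\label{lem:upper}
Let $R\ge\max\{1,\lambda/12\}$ and suppose that $\sum_gV_g(R)\le0$. Then the optimal strategies of the local games can be combined, with polynomial overhead, into a strategy with ratio at most $(1+O(\eps))R$ on grid scenarios.
\end{lemma}
\begin{proof}
The strategy has phases $g=1,\dots,G$. At the start of phase $g$, the unfinished jobs are the $n_g$ untouched jobs of $J_g\cup\dots\cup J_G$, and $w_g$ waiting jobs of length at least $U_{g-1}$. Initially $w_1=0$. A phase has two steps.

\begin{description}
\item[Clearing.] While some waiting job is shorter than $L_g$, execute a shortest waiting job. In phase $G$ of the small case, continue in this way until at most $k$ jobs are waiting.
\item[Playing.] Declare the remaining waiting jobs to be the guests of $\Gamma_g$, with values $\min\{p_j,U_g\}$, and follow the optimal strategy for $\Gamma_g$. For $j\in J_g$, report the base value if $p_j<L_g$, and $\min\{p_j,U_g\}$ otherwise. Skip the execution of every job of value $U_g$. Such a job is a guest or is risky, so it has been tested, and it waits for the next phase.
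\end{description}

The playing step of phase $G$ in the large case is different and is described at the end. In every game the reports are legal moves of the adversary, and the final vector satisfies $x^g\le p$. By assumption,
\begin{equation}\label{eq:budget}
\sum_g\cost_g\le R\sum_g\Phi_g(x^g).
\end{equation}
We call a quantity \emph{negligible} if it is $O(\eps)\,\lambda\,\OPT(p)$. If $S_1,\dots,S_G$ are disjoint sets of jobs and $p_j<L_g$ on $S_g$, then Lemma~\ref{lem:norm} and~\eqref{eq:counts} give
\begin{equation}\label{eq:negl}
\sum_gn_g\sum_{j\in S_g}p_j\le\sum_gn_g\sqrt{L_g}\,\|p|_{S_g}\|\le\sqrt{32\theta}\,\lambda\|p\|,
\end{equation}
which is negligible.

\paragraph{Cost of playing.}
Let $g<G$, and move the skipped executions to the end of the play. By Lemma~\ref{lem:postpone} and~\eqref{eq:short}, the play now costs at most $(1+2\theta)\cost_g$. The moved executions account for at least $\varphi(w_{g+1})U_g$ of this. The other actions are those really performed, and their local ranks are now their real ranks. So, measured with the reported lengths, the step costs at most
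\begin{equation}\label{eq:play}
(1+2\theta)\,\cost_g-\varphi(w_{g+1})U_g .
\end{equation}
In phase $G$ of the small case nothing is skipped, and the corresponding cost is $\cost_G$.

The real length of an execution differs from the reported one only for jobs $j\in J_g$ with $p_j<L_g$. Their rank is at most $n_g+\nu_g$. The terms $n_gp_j$ have a negligible sum by~\eqref{eq:negl}. The terms $\nu_gp_j$ sum to at most $\sum_g\nu_gn_gL_g$, which is at most $8\sqrt\theta\lambda\|p\|$ by~\eqref{eq:counts}, \eqref{eq:nu} and Cauchy--Schwarz. This is negligible too.

\paragraph{Cost of clearing.}
When a job $j$ is executed as a shortest waiting job, let $\sigma_j$ be the number of waiting jobs, including $j$. Then $\sigma_jp_j$ is the sum of $\min\{p_i,p_j\}$ over the waiting jobs $i$, and no pair is counted twice. Summing over all such executions gives
\begin{equation}\label{eq:sigma}
\sum_j\sigma_jp_j\le\OPT(p).
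\end{equation}
A job cleared in phase $g$ costs $(n_g+\sigma_j)p_j$. The terms $n_gp_j$ with $p_j<L_g$ have a negligible sum by~\eqref{eq:negl}. The other cleared jobs have $\sigma_j>k=n_G/\eps$, so their terms $n_Gp_j$ have a negligible sum by~\eqref{eq:sigma}. It remains to account for
\[
\sigma_jp_j=\sigma_jU_{g-1}+\sigma_j(p_j-U_{g-1}).
\]
In phase $g$ the first terms sum to at most $\varphi(w_g)U_{g-1}$, which is the amount subtracted in~\eqref{eq:play} for phase $g-1$. Let $F$ be the sum of the second terms over all phases. We claim that
\begin{equation}\label{eq:pairs}
F+\sum_g\Phi_g(x^g)\le\OPT(p).
\end{equation}
Indeed, $\OPT(p)$ integrates over $t$ the number of pairs $\{i,j\}$, with $i=j$ allowed, such that $p_i,p_j>t$. The term $\Phi_g(x^g)$ counts some of these pairs for $U_{g-1}\le t<U_g$. A job $j$ cleared in phase $g$ contributes to $F$, for $U_{g-1}\le t<p_j$, the $\sigma_j$ pairs it forms with the jobs then waiting. These pairs are not counted by another cleared job. They are not counted by $\Phi_{g'}$ for $g'\ge g$ either, because $x_j^{g'}=0$. This proves~\eqref{eq:pairs}.

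In the small case, the total cost is thus at most $(1+2\theta)\sum_g\cost_g+F$ plus negligible terms. By~\eqref{eq:budget}, \eqref{eq:pairs} and $R\ge\max\{1,\lambda/12\}$, this is at most $(1+O(\eps))R\,\OPT(p)$.

\paragraph{The last playing step in the large case.}
Here a job executed untested may be much longer than the largest value $U_G$ of the game. To control its rank, we report a raised value only when it is clearly profitable for the adversary.

We play $\Gamma_G$ without guests. Write $\beta_j$ for the base values. For a tested job we report $\beta_j$, skip its execution in the game, and let it wait. Before each move, while more than $s_G$ jobs are waiting, we execute a shortest one. After the game we execute the remaining jobs, shortest first. Each of these executions has rank at most $(1+n_G/s_G)\sigma_j$. Their total cost is negligible, by~\eqref{eq:large}, \eqref{eq:sigma} and $1\le\eps\lambda$. The real rank of every test and of every untested execution is at most its local rank.

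Suppose that $j$ is executed untested, with local rank $r_j\le n_G+s_G$. If $p_j<L_G$, we report $\beta_j$. The cost of these executions is negligible, by~\eqref{eq:negl} and~\eqref{eq:large}. Otherwise let $v_j=\min\{p_j,U_G\}$. Let $x$ be the vector of the values reported so far, with base values elsewhere. Let $\Delta_j$ be the increase of $\Phi_G(x)$ when $x_j$ changes from $\beta_j$ to $v_j$. We report $v_j$ if
\begin{equation}\label{eq:profit}
r_j(v_j-\beta_j)>(1+\eps)R\,\Delta_j .
\end{equation}
Otherwise we report $\beta_j$ and say that $j$ is \emph{withheld}.

Summing~\eqref{eq:profit} over the jobs that satisfy it gives
\[
\cost_G\ge(1+\eps)R\big(\Phi_G(x^G)-\Phi_G(\ell)\big).
\]
In any game the adversary may use no guests and only base values, so $V_g(R)\ge-R\,\Phi_g(\ell)$. Since $\sum_g\Phi_g(\ell)\le1$, we get
\[
\cost_G-R\,\Phi_G(x^G)\le V_G(R)\le-\sum_{g<G}V_g(R)\le R\big(1-\Phi_G(\ell)\big).
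\]
The last two displays imply $\Phi_G(x^G)\le\Phi_G(\ell)+1/\eps\le1+1/\eps$. In particular the value $U_G=\eps^{-4}$ is never reported, as it would give $\Phi_G(x^G)\ge U_G-1$.

So every job with $p_j\ge U_G$ that is executed untested is withheld. For such a job,
\[
\Delta_j\le\int_{U_{G-1}}^{U_G}(N_x(t)+1)\,dt\le U_G+\Phi_G(x^G)\le U_G+1+1/\eps,\qquad v_j-\beta_j\ge U_G-1 .
\]
Since~\eqref{eq:profit} fails, its local rank satisfies $r_j\le(1+2\eps)R$.

The only cost not yet counted is $\sum r_j(p_j-\beta_j)$, taken over the withheld jobs. Let $H$ be the sum of $(p_j-U_G)^+$ over these jobs, and let $x'$ be obtained from $x^G$ by giving each of them its value $v_j$. As $\varphi$ is convex, the increase of $\Phi_G$ caused by raising one coordinate is nondecreasing in the other coordinates. Hence the $\Delta_j$ of the withheld jobs sum to at most $\Phi_G(x')-\Phi_G(x^G)$, and
\[
\sum_{j\text{ withheld}}r_j(p_j-\beta_j)\le(1+2\eps)R\,\big(\Phi_G(x')-\Phi_G(x^G)+H\big).
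\]
By~\eqref{eq:budget}, the total cost is therefore, up to negligible terms, at most
\[
(1+2\eps)R\,\Big(F+\sum_{g<G}\Phi_g(x^g)+\Phi_G(x')+H\Big).
\]
The bracket is at most $\OPT(p)$, by the argument for~\eqref{eq:pairs}. Indeed $x'\le p$, the cleared jobs have $x'_j=0$, and $H$ counts only pairs $\{j,j\}$ with $j\in J_G$ and $t\ge U_G$, which no other term counts. This concludes the large case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Using Lemma~\ref{lem:compute}, compute $\sum_gV_g(R)$ for every power $R$ of $1+\eps$ between $\max\{1,\lambda/12\}$ and $12\lambda$. Take the smallest $R$ for which the sum is at most $0$. By~\eqref{eq:rho} and Lemma~\ref{lem:lower}, it exists and is at most $(1+\eps)(1+c\eps)\rho$. Lemmas~\ref{lem:upper} and~\ref{lem:round} give a strategy for the original instance with ratio at most $\rho'=(1+c'\eps)R$, for an absolute constant $c'$. By Lemma~\ref{lem:round} again, $\rho'$ is at most $1+O(\eps)$ times the optimal ratio of the original instance. The strategy uses a revealed length only to locate it among polynomially many grid values, and all numbers computed have polynomial size.
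\end{proof}

\section{Hardness}

We reduce from the \emph{subset-sum game}. Two players, universal and existential, alternately choose one number from each of a list of given pairs of natural numbers. The existential player wins if the chosen numbers sum to a given target. Deciding the winner is PSPACE-complete, as shown by Fearnley and Jurdzi\'nski~\cite[Lemma~2]{fearnley} following Travers~\cite{travers}.

We subtract the smaller number from each pair, adjust the target, and delete the pairs $\{0,0\}$. We are left with positive integers $a_1,\dots,a_m$, each owned by one player, and a target $T$. For $i=1,\dots,m$ the owner of $a_i$ picks a bit $b_i$, and the existential player wins if $\sum_ia_ib_i=T$. We may assume $m\ge1$ and $0\le T\le A$, where $A=\sum_ia_i$.

In the reduction each bit is encoded by the length of a job. All lengths are chosen by the adversary, so it can overrule the choices of the existential player. We add gadgets which let the scheduler compensate for this exactly.

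\begin{theorem}\label{thm:hard}
Given an instance and a rational number $r$, it is PSPACE-hard to decide whether $\rho\le r$. This holds even if all testing times are $1$, and also if tests are forbidden.
\end{theorem}
\begin{proof}
We first work with the \emph{regret} $\A(p)-\OPT(p)$. It equals the cost of the tests, plus the sum of $(p_i-p_j)^+$ over all pairs in which $i$ is executed before $j$.

\paragraph{The instance.}
There is one gadget for each $a_i$. These are followed by one \emph{repair} gadget for each power of two $c$ with $1\le c\le A$. Let $M$ be the total number of gadgets, and let $Z=30A$. Gadget $i$ has a \emph{fixed} job of length $iZ$, and an \emph{uncertain} job of length $iZ+t_i$ with $t_i\in[-\alpha_i,\gamma_i]$. The table gives these intervals. It also lists some \emph{nominal} outcomes, whose last column is explained below.
\begin{center}
\begin{tabular}{lc|clcc}
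gadget & $(\alpha_i,\gamma_i)$ & bit & first job & $t_i$ & contribution\\ \hline
universal & $(2a_i,2a_i)$ & $0$ & fixed & $-2a_i$ & $(2a_i,0)$\\
 & & $1$ & fixed & $2a_i$ & $(0,2a_i)$\\
existential & $(3a_i,a_i)$ & $0$ & fixed & $-3a_i$ & $(3a_i,0)$\\
 & & $1$ & uncertain & $a_i$ & $(a_i,2a_i)$\\
repair & $(4c,c)$ & & uncertain & $c$ & $(c,2c)$
\end{tabular}
\end{center}
Let $W$ be the sum of $2a_i$, $3a_i$ and $3c$ over the universal, existential and repair gadgets respectively. Put
\[
\tau=4T-\sum_{i\le m}\alpha_i+\sum_{i>m}\gamma_i,\qquad S=\sum_{i=1}^M(2iZ-2),\qquad K=S+\frac{W+\tau}2 .
\]
Then $-3A\le\tau\le6A$ and $W\le9A$, so $0<K\le S+8A$ and $S+\tau>0$. We add two jobs. The \emph{wall} has the fixed length $Y=(M+1)Z+K+1$, and the \emph{checker} has the interval $[1,Y+S+\tau]$. Every test takes time $K+1$.

A schedule is \emph{canonical} if it has no tests, and executes the gadgets in order, then the checker, then the wall. Let $P$ be the regret caused by the pairs inside the gadgets, and let $Q=P+\sum_it_i$. The rest of the regret is a convex function of the length of the checker. It equals $S+\sum_it_i$ at the lower endpoint and $S+\tau$ at the upper endpoint. So the worst length of the checker gives a total regret of
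\begin{equation}\label{eq:regret}
S+\max\{P+\tau,Q\}=S+\frac{P+Q+\tau}2+\frac{|Q-P-\tau|}2 .
\end{equation}
If the uncertain job of gadget $i$ is first, the gadget contributes $(t_i^+,t_i^++t_i)$ to $(P,Q)$, which is coordinatewise at most $(\gamma_i,2\gamma_i)$. If the fixed job is first, it contributes $((-t_i)^+,t_i^+)$. When all outcomes are nominal,
\begin{equation}\label{eq:nominal}
P+Q=W,\qquad Q-P-\tau=4\Big(\sum_ia_ib_i-T\Big).
\end{equation}

\paragraph{If the existential player wins, some strategy has regret at most $K$.}
We build a canonical schedule. In a universal gadget we execute the fixed job first, and read $b_i=1$ if $t_i>0$ and $b_i=0$ otherwise. In an existential gadget we take $b_i$ from the winning strategy, and use the order given in the table.

Each contribution is coordinatewise at most the nominal one, with one exception: an existential gadget with $b_i=0$ in which the adversary chooses $t_i>0$. Its contribution is at most $(0,a_i)$, which is the nominal one plus $(-3a_i,a_i)$. Let $\delta\le A$ be the sum of $a_i$ over these exceptions.

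In the repair gadgets whose $c$ occurs in the binary expansion of $\delta$, we execute the fixed job first. The contribution is then at most $(4c,c)$, which is the nominal one plus $(3c,-c)$. In the other repair gadgets we execute the uncertain job first. The corrections $(-3\delta,\delta)$ and $(3\delta,-\delta)$ cancel. So $(P,Q)$ is at most its nominal value for a sequence of bits with $\sum_ia_ib_i=T$. By~\eqref{eq:regret} and~\eqref{eq:nominal}, the regret is at most $K$.

\paragraph{Otherwise the adversary can force regret at least $K+1/2$.}
A single test already costs $K+1$, so we assume there are none. If an uncertain job is executed before its fixed partner, the adversary chooses $t_i=\gamma_i$. If it is executed after, the adversary chooses $t_i=-\alpha_i$, with one exception. In a universal gadget, when all earlier gadgets have been completed with nominal outcomes, it chooses the nominal outcome prescribed by the winning strategy of the universal player.

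If the checker is executed after the wall, it gets length $1$. If it is executed before the wall and before some gadget job, it gets its maximum length. In both cases the regret is at least $Y-(M+1)Z=K+1$. Otherwise the checker and the wall are the last two jobs, in this order, and the checker gets its worst length. If the gadgets were not executed in order, some pair of jobs from different gadgets causes regret at least $Z-6A$. The total is then at least $Z-6A+S+\tau\ge S+21A>K+1$.

So assume that the schedule is canonical. Two outcomes that are not nominal can occur. A universal gadget with the uncertain job first contributes $(2a_i,4a_i)$, and a repair gadget with the fixed job first contributes $(4c,0)$. If either occurs, then $P+Q\ge W+1$. If neither does, then $\sum_ia_ib_i\ne T$, and $|Q-P-\tau|\ge4$ by~\eqref{eq:nominal}. In both cases~\eqref{eq:regret} is at least $K+1/2$.

\paragraph{From regret to ratio.}
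Let $u$ be the largest upper bound in the instance, and add $B=2Ku+1$ to all $\ell_j$ and $u_j$. Regrets do not change, and now $B\varphi(n)\le\OPT(p)\le(B+u)\varphi(n)$ in every scenario. If the existential player wins, then $\rho\le r:=1+K/(B\varphi(n))$. Otherwise
\[
\rho\ge1+\frac{K+1/2}{(B+u)\varphi(n)}>r .
\]
Dividing all times by $K+1$ makes the tests of unit length. The same proof applies when tests are forbidden.
\end{proof}

\section{Conclusion}

For job-dependent intervals and testing times, the optimal deterministic ratio is given up to a constant factor by~\eqref{eq:lambda}, can be approached within any fixed factor $1+\eps$ in polynomial time, and is PSPACE-hard to compute exactly.

The approximation scheme is not practical, since our bound on the degree of its running time is exponential in a power of $1/\eps$. The reduction uses exponentially large numbers, so it does not exclude a fully polynomial scheme. We also do not know whether the exact problem belongs to PSPACE, as the adversary chooses real numbers. Other open questions are the largest possible gain of adaptivity, and the extension to weighted jobs and to several machines.

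\end{document}
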